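# A Short Proof that Recurrent Cascade-Correlation Cannot Represent Long Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kremer's theorem states that if a Recurrent Cascade Correlation (RCC) network represents a finite state automaton (FSA), then under an input of period $p$ the length of the automaton's output cycle divides $\operatorname{lcm}(2,p)$. This paper proves the theorem by cutting a set of network states in two. The proof needs no convergence argument, no induction on the units, and no separate treatment of odd and even periods.

## 1 INTRODUCTION

No training procedure can make a network behave in a way that its architecture forbids. In the RCC architecture [Fahlman, 1991], the only feedback runs from each unit to itself, and this restricts the cycles that a network can produce. The restriction for an arbitrary periodic input is the main theorem of [Kremer, 1996].

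Kremer's argument follows the network from its initial state and determines the limiting behaviour of each unit in turn. We avoid this work by changing the initial state. Among the states from which the network produces a given output cycle, there is always one to which it returns *exactly* after $\operatorname{lcm}(2,p)$ steps. The theorem follows at once.

Sections 2 and 3 define the networks and the automata, and Section 4 reviews earlier arguments. Section 5 contains the whole proof. Section 6, on which the proof does not depend, examines outputs that come arbitrarily close to a decision threshold. Section 7 compares the proof with the original.

## 2 THE RCC ARCHITECTURE

Number the hidden units, followed by the output units, from $1$ to $n$. On reading the symbol $s(t+1)$, the network updates them in this order:

$$a_j(t+1)=\sigma\Big(b_j(s(t+1))+\sum_{i<j}W_{ij}\,a_i(t+1)+W_{jj}\,a_j(t)\Big).\tag{1}$$

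Here $b_j(s)$ collects the bias and the contribution of the input units. The weights are arbitrary real numbers. The squashing function $\sigma$ is bounded and nondecreasing. It is either continuous, like a sigmoid, or takes finitely many values, like a hard threshold.

The *state* of the network is the vector $a(t)$ of activations, initially zero. It lies in the compact set $X=A^n$, where $A$ is the closure of $\sigma(\mathbb R)\cup\{0\}$. Each input symbol acts as a continuous map from $X$ to $X$. (For a finite-valued $\sigma$ this holds because $X$ is finite.)

## 3 FINITE STATE AUTOMATA

An FSA has finitely many states, an initial state, and a transition function which gives the next state from the current state and input symbol. Each state has an *output*, such as "accept" or "reject", or the name of the state itself. We write $o(t)$ for the output after $t$ symbols.

An input has *period* $p$ if $s(t+p)=s(t)$ for all large $t$. An arbitrary prefix is thus allowed, which may lead the automaton to any reachable state. On such an input the outputs are eventually periodic, because there are only finitely many pairs (state, $t \bmod p$). Their least eventual period $\omega$ is the *length of the output cycle*. It divides every other eventual period.

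A network *represents* an FSA if the automaton's output can be read from the network's state. That is, there are pairwise disjoint closed sets $R_o\subseteq X$, one for each output $o$, such that

$$a(t)\in R_{o(t)}.\tag{2}$$

We need (2) only on the one periodic input under consideration, and only for large $t$.

Kremer leaves the reading convention implicit. Ours is in the spirit of [Casey, 1996] and [Knorozova, 2024a]. It covers exact target values, targets with a tolerance, and thresholds with any positive margin. It also covers Kremer's setting of activations which merely approach a cycle: take small closed neighbourhoods of the distinct values on that cycle. We do not assume that the activations are periodic, or even that they approach a cycle.

## 4 PREVIOUS RESULTS ON CYCLES IN CASCADED NETWORKS

Giles et al. showed that under constant input an RCC network cannot sustain a cycle longer than two [Giles, 1995]. Kremer extended this to all periods [Kremer, 1996], and his is the shortest earlier argument for the general theorem that we know. He unrolls the recurrence of one unit over a period, observes that the resulting map is monotone, and uses the convergence of bounded monotone iterations. This gives two lemmas, according to the parity of $p$ and the sign of $W_{jj}$, which he combines by induction on the units.

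That induction needs a further step. The lemmas assume that a unit receives an exactly periodic signal, but show only that its activation *approaches* a cycle. The next unit therefore need not satisfy their hypothesis. Knorozova and Ronca carry out a convergence argument of the required kind for tanh cascades with positive self-weights under constant input [Knorozova, 2024a; 2024b]. In another direction, Ring showed that some automata remain unrepresentable for any finite discrete transfer function, and for continuous ones with finitely many fixed points [Ring, 1998].

In dynamical systems, cascades are called *triangular maps*; see [Kočan, 2005] for those which are nondecreasing on fibres. Convergence theorems for triangular maps are available under smoothness and stability hypotheses [Balreira, 2014], [Luís, 2016].

We use none of these results. We do keep Kremer's observation about monotonicity, which is proved below as (3). We also borrow two classical devices: passing to a minimal invariant set [Birkhoff, 1927], and finding a fixed point by showing that such a set is a single point, as in [Kirk, 1965]. Our contribution is to use them in place of the convergence analysis.

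## 5 AUTOMATA WITH CYCLES UNDER PERIODIC INPUT

**Theorem (Kremer):** *Suppose that an RCC network represents an FSA whose outputs form a cycle of length $\omega$ under an input of period $p$. Then $\omega$ divides $p$ if $p$ is even, and $\omega$ divides $2p$ if $p$ is odd.*

Put $P=\operatorname{lcm}(2,p)$, so that the claim is $\omega\mid P$. Move the origin of time so that the input and the outputs are periodic, and (2) holds, from the start. For any $x\in X$, let $x(0)=x,\ x(1),\ x(2),\dots$ be the run of the network from $x$ on this input, and put $\Phi(x)=x(P)$. Since the input repeats after $P$ steps, the run from $\Phi(x)$ is $x(P),\ x(P+1),\dots$.

Suppose that two states agree on the units below $j$. By (1), their runs agree on those units forever. Each step therefore applies the same map $u\mapsto\sigma(\lambda_t+W_{jj}u)$ to unit $j$ in both runs, for some number $\lambda_t$. These maps are all nondecreasing or all nonincreasing, and $P$ is even. Hence

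$$x_i=y_i\ \text{ for all } i<j\quad\text{and}\quad x_j\le y_j\qquad\Longrightarrow\qquad\Phi(x)_j\le\Phi(y)_j.\tag{3}$$

Call a nonempty closed subset of $X$ a *trap* if $\Phi$ maps it into itself. By compactness, the intersection of a chain of traps is a trap. So, by Zorn's lemma, every trap contains a minimal trap $M$.

Suppose that $M$ has more than one point. Let $j$ be the first coordinate that is not constant on $M$, and let $c$ lie strictly between two of its values. Cut $M$ into the parts $\{x_j\le c\}$ and $\{x_j\ge c\}$. Both are nonempty, closed and smaller than $M$, so neither is a trap. Thus there are $x,y\in M$ with

$$x_j\le c\le y_j\qquad\text{and}\qquad\Phi(y)_j<c<\Phi(x)_j,$$

contrary to (3). So $M$ is a single point, and we have shown:

**Lemma:** *Every trap contains a fixed point of $\Phi$.*

**Proof of the Theorem:** Let $K$ be the set of states from which the network produces the automaton's output cycle, in any phase:

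$$K=\bigcup_{d=0}^{\omega-1}\ \{x\in X:\ x(t)\in R_{o(t+d)}\text{ for all }t\ge0\}.$$

This set contains $a(0)$. It is closed, because each $x(t)$ depends continuously on $x$. It is mapped into itself by $\Phi$, which changes the phase from $d$ to $(d+P)\bmod\omega$. So $K$ is a trap, and contains a fixed point $z$, say of phase $d$.

Now $z(t+P)=z(t)$ for all $t$. The sets $R_o$ are disjoint, so $o(t+d+P)=o(t+d)$ for all $t$. Hence $\omega\mid P$. $\square$

Zorn's lemma is only a convenience here. One can instead bisect the range of $x_1$, keep a half which is a trap, repeat, and intersect, and then do the same for $x_2,\dots,x_n$.

## 6 OUTPUTS READ WITHOUT A MARGIN

One might also let a network accept whenever an output unit exceeds $\frac12$, even if the activation tends to $\frac12$. Knowing the limits of the activations, as in Kremer's argument, says nothing about such outputs. This section shows that under this convention the statement is false for general sigmoids, so a separation condition like that of Section 3 is needed. It then shows that the statement survives for the logistic function.

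For the counterexample, choose any signs $c_1,c_2,\ldots\in\{-1,1\}$ and put $h_t=2^{-t-1}$. Define

$$\sigma(u)=\tfrac12+u\quad(-\tfrac14\le u\le0),\qquad \sigma(h_t)=\tfrac12+h_t\left(1+\tfrac{c_t}4\right)\quad(t\ge1).$$

Since $\frac54h_{t+1}<\frac34h_t$, this extends to a continuous, strictly increasing function with range $(0,1)$. Under constant input, start the following network at zero:

$$a_1(t)=\sigma\big(\tfrac12a_1(t-1)-\tfrac14\big),\qquad a_2(t)=\sigma\big(\tfrac12-a_1(t)\big),\qquad a_3(t)=\sigma\big(a_1(t)+a_2(t)-1\big).$$

For $t\ge1$ we get $a_1(t)=\frac12-h_t$, $a_2(t)=\sigma(h_t)$ and $a_3(t)=\sigma(c_th_t/4)$. Thus $a_3(t)>\frac12$ exactly when $c_t=1$, and cycles of every length can be obtained.

For the positive result, call a set or function *definable* if it is described by a first-order formula over the reals using constants, $+$, $\times$, $<$ and $\exp$. The logistic function, tanh and the hard threshold are definable, as is any threshold test. We quote cell decomposition [van den Dries, 1998, Chapter 3], which applies to these sets by [Wilkie, 1996], in the following form:

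> For each definable $S\subseteq\mathbb R^{j-1}\times\mathbb R$, there are finitely many definable sets $C\subseteq\mathbb R^{j-1}$ and definable functions $g:\mathbb R^{j-1}\to\mathbb R$ such that membership of $(v,u)$ in $S$ is determined by which sets $C$ contain $v$ and by the signs ($-$, $0$ or $+$) of the numbers $u-g(v)$.

The proof below cuts along the graphs of these functions. It is a discrete analogue of the non-oscillation argument for first-order differential equations over Hardy fields [Rosenlicht, 1983].

**Proposition:** *Let $\sigma$ be nondecreasing and definable, let $S\subseteq\mathbb R^n$ be definable, and let the input have period $p$. Then for all large $t$, $a(t+P)\in S$ if and only if $a(t)\in S$.*

**Proof:** Assume that the input is periodic from the start. The map $\Phi$ is defined on all of $\mathbb R^n$, where it is definable and satisfies (3). Say that a sequence *settles* if it is eventually constant. We show by induction on $j$ that the truth value of every definable condition on the first $j$ coordinates of $a(kP)$ settles as $k\to\infty$. The case $j=n$ suffices, since for each $0\le r<P$ the state $a(kP+r)$ is a fixed definable function of $a(kP)$. The case $j=0$ is trivial.

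Write the first $j$ coordinates of $a(kP)$ as $(v_k,u_k)\in\mathbb R^{j-1}\times\mathbb R$. Then $v_{k+1}=G(v_k)$ and $u_{k+1}=f(v_k,u_k)$, where $G$ and $f$ are definable and $f$ is nondecreasing in $u$. By cell decomposition and the induction hypothesis, it is enough to show that the sign of $d_k=u_k-g(v_k)$ settles for each definable $g$.

The sign of $e_k=f(v_k,g(v_k))-g(G(v_k))$ settles by the induction hypothesis. Monotonicity of $f$ gives

$$d_k\ge0\ \Rightarrow\ d_{k+1}\ge e_k,\qquad\qquad d_k\le0\ \Rightarrow\ d_{k+1}\le e_k.$$

Consider only those $k$ for which the sign of $e_k$ has settled. If it is positive, then $d_k$ either stays negative or becomes positive and stays so. The negative case is symmetric. If it is zero, the sign of $d_k$ can change only to zero, where it remains. In each case the sign of $d_k$ settles. $\square$

## 7 CONCLUSIONS

The familiar unrepresentable automata are instances of the theorem. A counter modulo three has $\omega=3$ under constant input, where $P=2$. The parity automaton has $\omega=4$ under the input $0101\ldots$, where again $P=2$.

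The proof in Section 5 shares only the monotonicity property (3) with the original. One cut of a minimal trap replaces the convergence of monotone iterations, the two lemmas for different parities and signs, and the induction on the units. The step left open by that induction, concerning signals which are only asymptotically periodic, never arises. The proof also applies unchanged when each unit has its own continuous squashing function and its feedforward signal is any continuous function of the input and the lower units.

The theorem gives a necessary condition for representability. Kremer's question of exactly which automata RCC can represent is not settled here.
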